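# A Short Proof of the Excursion Bound for Stochastic Dual Descent in Wireless Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the optimality gaps of stochastic dual descent with a constant step size. Uslu, NaderiAlizadeh, Eisen, and Ribeiro state an exponential bound on the probability that the gap rises to a given level before it drops below its initial value. We derive their bound, with a better exponent, from one application of Hoeffding's lemma. The printed statement is false and needs two repairs: its denominator can be negative, and it omits three conditions that its proof uses. We work under those three conditions and show by example that none can be deleted. Finally, we show that two of them, including the absence of active projections, can be traded for a factor of $e^2$.

*Index Terms*—Resource allocation, dual descent, excursions, supermartingales.

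## I. Introduction

Exponential tail bounds for processes with negative drift go back to work on queues and hitting times [2], [3]. In network optimization, they have been used to confine queue backlogs near Lagrange multipliers [4] and to control the excursions of distributed algorithms [5]. For stochastic gradient methods, exponents proportional to the inverse step size appear in [6], [7].

Uslu et al. [1, Thm. 2] give a bound of this kind for the *dual gradient descent (DGD) algorithm* behind state-augmented resource allocation. Their proof, the only one we know, follows [5]. It estimates the mean and the range of the gap increments separately, and imports [5, Lemma 2] to turn the two estimates into an exponential supermartingale. It then uses a recurrence result, based on supermartingale convergence, to justify optional stopping.

In this paper, we replace that chain with *one inequality for one step*. Noise enters the first-order change of the gap only through its inner product with the subgradient. Its cost in Hoeffding's lemma is therefore a multiple of the squared subgradient norm, which the descent term absorbs. No increment bound, imported drift lemma, or recurrence result is needed, and the exponent improves from order $1$ to order $1/\eta$ in the step size $\eta$.

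The devices we use are known. Absorbing the noise into the squared gradient is a technique of Liu et al. [8, Sec. 4.1], who build on Harvey et al. [9]. Our stopping argument is the usual proof of Ville's inequality [10]. To handle projections, we use the one-step Moreau envelope estimate of Davis and Drusvyatskiy [11]. Exponentials of Moreau envelopes also appear in [12]. Our contribution is to apply these devices to excursions and to determine which hypotheses the bound needs. All estimates are proved below.

Section II sets up the dual dynamics, and Section III states the excursion bounds. Section IV gives counterexamples to the printed statement. Section V concludes, and the Appendices contain the proofs.

## II. Resource Allocation in the Dual Domain

### A. Dual Problem

Fix a network configuration, and let $\mathbf r(\theta)$ be the ergodic performance of the policy with parameters $\theta\in\Theta$. Maximizing a utility $f_0(\mathbf r(\theta))$ subject to $\mathbf f(\mathbf r(\theta))\ge 0$ leads to the convex dual function

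$$
g(\lambda)=\max_{\theta\in\Theta}\big\{f_0(\mathbf r(\theta))+\lambda^\top\mathbf f(\mathbf r(\theta))\big\},\qquad \lambda\in\mathbb R^N_+ . \tag{1}
$$

Let $\lambda^\star$ be a minimizer and let $G(\lambda):=g(\lambda)-g(\lambda^\star)$ be the optimality gap. The constraint slack $s(\lambda)$ at a maximizer in (1) is a subgradient, i.e.,

$$
G(y)\ge G(\lambda)+s(\lambda)^\top(y-\lambda),\qquad y\in\mathbb R^N_+ . \tag{2}
$$

### B. Stochastic DGD Algorithm

Given a step size $\eta>0$ and estimates $\hat s_k$ of $s_k:=s(\lambda_k)$, the multipliers evolve as

$$
\lambda_{k+1}=[\lambda_k-\eta\hat s_k]_+ . \tag{3}
$$

We write $G_k:=G(\lambda_k)$ and let $\mathcal F_k$ be the history before $\hat s_k$ is drawn. We fix $\lambda_0$. Our bounds depend on it only through $G_0$, so they also hold conditionally on $G_0$ when $\lambda_0$ is random.

## III. Excursion Bounds

### A. Preliminaries

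The definition and the first three assumptions are those of [1].

**Definition 1** (Excursion). Let $\tau:=\inf\{k>0: G_k<G_0\}$, possibly infinite. The worst gap of the excursion is $G_0^\dagger:=\sup_{k<\tau}G_k$.

**Assumption 1** (Unbiased estimates). At every $\lambda\in\mathbb R_+^N$, conditionally on the past, the estimate has mean $s(\lambda)$ and expected squared norm at most $S^2$.

**Assumption 2** (Strict feasibility). Some $\theta\in\Theta$ makes every entry of $\mathbf f(\mathbf r(\theta))$ positive.

**Assumption 3** (Local smoothness and strong convexity). The optimal multipliers are bounded, and there are $m,L,G_{\max}>0$ such that

$$
\tfrac m2\|y-x\|^2\le G(y)-G(x)-s(x)^\top(y-x)\le\tfrac L2\|y-x\|^2 \tag{4}
$$

for all $x,y$ in $\mathcal E:=\{\lambda\in\mathbb R^N_+: G_{\min}\le G(\lambda)\le G_{\max}\}$, where $G_{\min}:=\eta S^2L/(4m)$.

Assumption 1 gives $\|s(\lambda)\|\le S$, so $G$ is $S$-Lipschitz by (2). Our proofs do not use Assumption 2. Throughout, $G_0=(1+\rho)G_{\min}$ with $\rho>0$, and for a level $\gamma$ we put

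$$
\bar\gamma:=\min\{\gamma,G_{\max}\},\qquad \beta:=\frac{\rho L}{S^2(1+\rho^2\eta^2L^2/4)} .
$$

In this notation, [1, Thm. 2] asserts under Assumptions 1–3 that

$$
\mathbb P[G_0^\dagger\ge\gamma]\le\frac{e^{-\beta(\bar\gamma-G_0)}}{1+\min\{0,\gamma-G_{\max}-1\}} . \tag{5}
$$

The denominator is negative for $\gamma<G_{\max}$ and never exceeds $1$. We prove the bound with denominator $1$, which implies (5) wherever its denominator is positive. We also make explicit three conditions that are used in [1, App. F].

**Assumption 4** (Conditions implicit in [1]).

- (a) $\|\hat s_k\|\le S$ almost surely.
- (b) $\lambda_{k+1}=\lambda_k-\eta\hat s_k$ whenever $\lambda_k\in\mathcal E$.
- (c) $\|s(\lambda)\|^2\ge 2mG(\lambda)$ for $\lambda\in\mathcal E$.

In [1], (a) underlies the bound $\eta S^2$ on the increments, and (b) is used when the update is substituted into (4). Condition (c) is attributed there to strong convexity. It would follow from the lower bound in (4) with $y=\lambda^\star$, but $\lambda^\star\notin\mathcal E$. Section IV shows that (5) fails if any one of the three is omitted.

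The following lemma is the only probabilistic step in our proofs.

**Lemma 1.** *Let Assumptions 1 and 4(a) hold. Fix $\gamma\ge G_0$, constants $\alpha,\ell>0$, and a continuous $V:\mathbb R_+^N\to\mathbb R$ with $V\ge v$ wherever $G>\gamma$. Suppose there are $\mathcal F_k$-measurable vectors $w_k$ such that, whenever $G_0\le G_k\le\gamma$,*

$$
V(\lambda_{k+1})-V(\lambda_k)\le-\eta w_k^\top\hat s_k+\tfrac\ell2\eta^2S^2\quad\text{unless } G_{k+1}<G_0, \tag{6}
$$

$$
w_k^\top s_k\ge\tfrac12\eta S^2\big(\ell+\alpha\|w_k\|^2\big). \tag{7}
$$

*Then $\mathbb P[G_0^\dagger>\gamma]\le e^{-\alpha(v-V(\lambda_0))}$.*

*Proof.* See Appendix A.

### B. Excursions of the Optimality Gaps

Taking $V$ to be the gap itself, capped at $G_{\max}$, gives the main result.

**Theorem 1** (Excursion bound). *Under Assumptions 1, 3, and 4, for every $\rho>0$ and every $\gamma$,*

$$
\mathbb P[G_0^\dagger\ge\gamma]\le e^{-\beta(\bar\gamma-G_0)} . \tag{8}
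$$

*The bound remains true with $\beta$ replaced by*

$$
\alpha:=\frac{2\rho}{(1+\rho)\,\eta S^2},
$$

*and $\alpha\ge\beta$ whenever $G_0\le G_{\max}$.*

*Proof.* See Appendix B.

For fixed $\rho$, the exponent $\beta$ stays below $\rho L/S^2$ as $\eta\to0$, while $\alpha$ grows like $1/\eta$. Thus the shorter proof also shows that an excursion to a fixed level is exponentially unlikely in the inverse step size.

**Remark 1.** The text of [1] mentions a linear tail beyond $G_{\max}$, which suggests reading $\max$ for $\min$ in the denominator of (5). That reading is false (Example 4). The linear tail is meant to come from a drift inequality whose ingredients are smoothness, an inactive projection, and $\|s\|^2\ge2mG_0$. If these hold at all gaps of at least $G_0$, then Appendix B applies with $V=G$ and gives the exponential tail $e^{-\alpha(\gamma-G_0)}$ for every $\gamma$.

### C. Excursions with Active Projections

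Assumption 4(b) is restrictive, since users with slack constraints have multipliers at or near zero. Applying Lemma 1 to a Moreau envelope of the gap removes both 4(b) and 4(c). This extension is not needed for Theorem 1.

**Theorem 2** (Projected dynamics). *Under Assumptions 1, 3, and 4(a), for every $\rho>0$ and every $\gamma$,*

$$
\mathbb P[G_0^\dagger\ge\gamma]\le e^2\,e^{-\beta(\bar\gamma-G_0)} . \tag{9}
$$

*If also $\rho L>2m$ and $G_0\le G_{\max}$, then for every $\gamma$,*

$$
\mathbb P[G_0^\dagger\ge\gamma]\le\exp\Big(-\frac{\gamma-G_0-b}{\eta S^2}\Big),\qquad b:=\frac{S^2}{\rho L-2m} . \tag{10}
$$

*Proof.* See Appendix C.

The bound (10) continues to decay beyond $G_{\max}$, although (4) is not assumed there. Examples 2 and 3 show that the factor $e^2$ in (9) cannot be replaced by $1$.

## IV. Counterexamples: Necessity of the Repairs

### A. Setup

Take $\mathbf r(\theta)=\theta$, $\mathbf f(x)=x$, and $f_0(x)=-c^\top x-\|x\|^2/2$. Unless stated otherwise, $\Theta=\{\|\theta\|\le2\}$. With $u:=\|\lambda-c\|$, we then have $g=u^2/2$ and $s=\lambda-c$ for $u\le2$, and $g=2u-2$ for $u\ge2$. The estimates are $\hat s_k=s_k+n_k$ with symmetric i.i.d. noise. Assumptions 1–3 hold with $m=L=1$ in every example.

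We also use a change of units. Multiplying $f_0$, $\mathbf f$, and the noise by $t>0$ and dividing $\eta$ by $t$ leaves the iterates unchanged. It multiplies $S$, $L$, $m$, and all gap levels by $t$, and divides $\beta$ by $t$. The assumptions, the probability in (5), and the numerator in (5) are unaffected. Hence a positive value of $\gamma-G_{\max}$ can be rescaled to any other.

### B. The Three Conditions

Each of the next examples satisfies two parts of Assumption 4 and violates (5) at a level where the denominator is $1$.

**Example 1** (Without 4(a)). Let $N=1$, $c=6$, $\lambda_0=7$, $G_{\max}=2$, and $\eta<1/4$. The noise takes each of the values $\pm2/\eta$ with probability $\eta^2/2$ and is zero otherwise. With $S^2=8$, we get $\rho=1/(4\eta)-1$ and $\beta\ge\rho/9$. Steps from $\mathcal E\subset[4,8]$ have length below $3$, so 4(b) holds, and 4(c) is an equality.

With probability $\eta^2/2$ we have $G_1=4-2\eta>3$. At $\gamma=3$, however, the right side of (5) is at most $e^{-\rho/6}=o(\eta^2)$ as $\eta\to0$. No constant prefactor can repair this.

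**Example 2** (Without 4(b)). Let $c=(-1,0)$, $\lambda_0=(0,1)$, $\eta=0.01$, $n_k=\pm(5,-2)$, and $S=8$. Here $\lambda^\star=0$ and $G=(u^2-1)/2$ for $u\le2$, which gives 4(c). Also $G_{\min}=0.16$ and $G_0=0.5$.

The next iterate is $(0,1.01)$ or $(0.04,0.97)$, so $G_1>0.51$ surely. Take $G_{\max}=0.505$ and $\gamma=0.51$, and rescale so that $\gamma-G_{\max}=1$. The left side of (5) is $1$, and the right side is smaller.

**Example 3** (Without 4(c)). Let $\Theta=\{1\le\|\theta\|\le2\}$ and $c=(4,4)$. Now $g=u-1/2$ for $u\le1$, so $G=(u^2+1)/2$ for $1\le u\le2$. Let $\lambda_0=(5.1,4)$, $\eta=0.01$, $n_k=\pm(0,18)$, and $S=20$. Then $G_{\min}=1$ and $G_0=1.105$. Steps have length at most $0.2$, so the projection is inactive from any point with $u\le2$.

After one step $u^2=1.089^2+0.18^2$, so $G_1>1.109$ surely. Take $G_{\max}=1.107$ and $\gamma=1.109$, and conclude as in Example 2.

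### C. The Denominator

**Example 4** (Reading $\max$ for $\min$). Let $N=1$, $c=6$, $\lambda_0=7$, $\eta=0.01$, $n_k=\pm2$, $S=4$, $G_{\max}=0.505$, and $\gamma=0.51$. Assumptions 1–4 all hold, and $G_1>\gamma$ with probability $1/2$. As the scale $t$ grows, the denominator $1+\max\{0,\gamma-G_{\max}-1\}$ tends to infinity, so the proposed bound tends to zero.

## V. Conclusion

We proved the excursion bound of [1], under the conditions used in its original proof, from a one-step exponential moment estimate. The estimate gives an exponent of order $1/\eta$ and extends to active projections at the cost of a constant factor. We have not treated biased subgradient estimates, which arise when a learned policy only approximately maximizes the Lagrangian.

## Appendix A: Proof of Lemma 1

Hoeffding's lemma [13] states that $\log\mathbb E e^{Y}\le\mathbb EY+a^2/2$ if $Y$ lies in an interval of length $2a$. It follows from Taylor's formula, because the second derivative of $t\mapsto\log\mathbb Ee^{tY}$ is the variance of a law on that interval and hence at most $a^2$.

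Let $T$ be the first $k$ with $G_k\notin[G_0,\gamma]$, possibly infinite, and let $X_k$ be the right side of (6). On $\{k<T\}$, Hoeffding's lemma with $a=\alpha\eta S\|w_k\|$ and (7) give

$$
\log\mathbb E\big[e^{\alpha X_k}\mid\mathcal F_k\big]\le\alpha\eta\Big(-w_k^\top s_k+\tfrac12\eta S^2\big(\ell+\alpha\|w_k\|^2\big)\Big)\le0 .
$$

Put $Z_k:=e^{\alpha V(\lambda_k)}\mathbf 1\{G_k\ge G_0\}$. By (6), $Z_{k+1}\le Z_ke^{\alpha X_k}$ on $\{k<T\}$. Hence $\mathbb EZ_{k\wedge T}$ is nonincreasing in $k$, and

$$
e^{\alpha v}\,\mathbb P[T\le k,\ G_T>\gamma]\le\mathbb EZ_{k\wedge T}\le e^{\alpha V(\lambda_0)} .
$$

The events on the left increase to $\{G_0^\dagger>\gamma\}$. ∎

## Appendix B: Proof of Theorem 1

If $G_0\le G_k\le G_{\max}$, Assumption 4(c) gives

$$
S^2\ge\|s_k\|^2\ge2mG_0=\tfrac12(1+\rho)\eta S^2L . \tag{11}
$$

At $k=0$ this yields $(1+\rho)\eta L\le2$, so $\alpha\ge\rho L/S^2\ge\beta$.

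Both bounds are trivial when $\bar\gamma\le G_0$. Otherwise it suffices to prove $\mathbb P[G_0^\dagger>\gamma']\le e^{-\alpha(\gamma'-G_0)}$ for $G_0\le\gamma'<\bar\gamma$ and let $\gamma'\uparrow\bar\gamma$. We apply Lemma 1 at level $\gamma'$ with

$$
V=\min\{G,G_{\max}\},\qquad v=\gamma',\qquad w_k=s_k,\qquad \ell=L .
$$

Since $1-\alpha\eta S^2/2=1/(1+\rho)$, condition (7) is exactly the lower bound on $\|s_k\|^2$ in (11).

To check (6), let $q(t):=-t\eta s_k^\top\hat s_k+\tfrac L2t^2\eta^2S^2$. If $G_0\le G_{k+1}\le G_{\max}$, then (4) and Assumption 4(a),(b) give $G_{k+1}-G_k\le q(1)$. If $G_{k+1}>G_{\max}$, choose $t\in(0,1)$ with $G(\lambda_k-t\eta\hat s_k)=G_{\max}$. Applying (4) at that point gives

$$
0<G_{\max}-G_k\le q(t)\le t\,q(1),
$$

so $G_{\max}-G_k\le q(1)$. In both cases (6) holds. ∎

## Appendix C: Proof of Theorem 2

We first prove (10). Put $\ell:=\rho L/2-m>0$, and define the Moreau envelope

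$$
V(\lambda):=\min_{y\in\mathbb R_+^N}\Big\{G(y)+\tfrac\ell2\|\lambda-y\|^2\Big\}.
$$

Since $G$ is $S$-Lipschitz and $b=S^2/(2\ell)$, we have $G-b\le V\le G$. We claim that

$$
G(\lambda)-V(\lambda)\ge\tfrac12\eta S^2\quad\text{whenever } G(\lambda)\ge G_0 . \tag{12}
$$

The gap is nondecreasing along the segment from $\lambda^\star$ to $\lambda$. Choose $z$ and $x$ on this segment with $G(z)=G_{\min}$ and $G(x)=G_0$, so that $[z,x]\subset\mathcal E$. Set $t:=2m/(\rho L)\in(0,1)$ and $d:=t(x-z)$, and note that $m(1-t)=\ell t$. Then

$$
\begin{aligned}
G(\lambda)-G(\lambda-d)&\ge G(x)-G(x-d)\\
&\ge t(G_0-G_{\min})+\tfrac m2t(1-t)\|x-z\|^2\\
&=\tfrac12\eta S^2+\tfrac\ell2\|d\|^2 .
\end{aligned}
$$

The first inequality is convexity along the segment. The second is the lower bound in (4), based at $x-d$ and averaged over the endpoints $x$ and $z$ with weights $1-t$ and $t$. The point $y=\lambda-d$ lies on the segment, so it is admissible in the definition of $V$. This proves (12).

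Let $y_k$ be the unique minimizer defining $V(\lambda_k)$, and put $w_k:=\ell(\lambda_k-y_k)$. The projection in (3) does not increase the distance to $y_k$, so

$$
V(\lambda_{k+1})\le G(y_k)+\tfrac\ell2\|\lambda_k-\eta\hat s_k-y_k\|^2\le V(\lambda_k)-\eta w_k^\top\hat s_k+\tfrac\ell2\eta^2S^2 .
$$

This is (6). When $G_k\ge G_0$, (2) and (12) give

$$
w_k^\top s_k\ge\ell\big(G_k-G(y_k)\big)=\ell\big(G_k-V(\lambda_k)\big)+\tfrac12\|w_k\|^2\ge\tfrac12\ell\eta S^2+\tfrac12\|w_k\|^2 ,
$$

which is (7) with $\alpha=1/(\eta S^2)$. For $\gamma>G_0$, we obtain (10) by applying Lemma 1 at levels $\gamma'\uparrow\gamma$ with $v=\gamma'-b$. For $\gamma\le G_0$, (10) is trivial.

We now deduce (9). Let $p:=\mathbb P[G_0^\dagger\ge\gamma]$. We may assume that $p>0$ and $\bar\gamma>G_0$. Note that $\beta\le\rho L/S^2$, and that $\beta\eta S^2=2a/(1+a^2)\le1$ with $a=\rho\eta L/2$.

If $\rho L\ge4m$, then $\beta b\le2$, and (10) gives

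$$
p\le p^{\beta\eta S^2}\le e^{-\beta(\gamma-G_0-b)}\le e^2e^{-\beta(\bar\gamma-G_0)} .
$$

If $\rho L<4m$, the right side of (9) exceeds $1$. Indeed, for $x\in\mathcal E$, (4) gives

$$
G(x)-G_0\le S\|x-\lambda_0\|-\tfrac m2\|x-\lambda_0\|^2\le\frac{S^2}{2m}.
$$

Since $p>0$, the continuous function $G$ takes every value in $[G_0,\bar\gamma)$. Hence $\beta(\bar\gamma-G_0)\le\rho L/(2m)<2$. ∎
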